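\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Hn}{\mathbb{H}^n}
\newcommand{\xT}{x_{\mathcal T}}
\newcommand{\vT}{v_{\mathcal T}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Convergence Proof for Tracking a Target of Bounded Speed on a Hyperboloid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shukla, Shaha, Rajeevsarathy and Sen proved that their proportional-derivative controller with feedforward steers a double-integrator agent on the hyperboloid $\Hn$ to any twice differentiable target of bounded speed. We give a short, self-contained proof of this theorem for all positive gains and all initial states. The proof subtracts a quotient of two Minkowski inner products from a multiple of the error energy. The quotient rule and Young's inequality then show that the difference is a strict Lyapunov function. Neither Barbalat's lemma nor the derivative of the logarithm map is needed. The same calculation gives an explicit exponential rate, which depends on the gains, the speed bound and the initial error, and which carries over to leader-follower formations. An example on $\mathbb{H}^2$ shows that the dependence on the initial error is unavoidable.
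\end{abstract}

\section{Introduction}\label{sec:intro}
In target tracking, an agent must match the position and velocity of a moving object. On a curved space the two velocities lie in different tangent spaces, so the error dynamics are in general nonlinear and depend on the motion of the target. The hyperboloid $\Hn$ is the basic negatively curved setting for such coordination problems. Flocking \cite{ahps}, rendezvous \cite{lwr} and velocity alignment \cite{ahnshim} have all been studied there.

Bullo and Murray \cite{bm} developed proportional-derivative (PD) tracking with feedforward on manifolds, starting from an error function and a transport map. Welde and Kumar \cite{wk} treat homogeneous manifolds with a different controller, designed to make the error dynamics autonomous. Shukla \emph{et al.} \cite{ssrs} study a PD law with feedforward on $\Hn$, built from the logarithm map and parallel transport. Their main theorem states that the position error $\tx$ and the velocity error $\tv$ tend to zero from every initial state, provided that the target has bounded speed.

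It is easy to show that the error energy is non-increasing, but its dissipation involves only $\tv$. The difficulty is to show that $\tx$ vanishes as well. The proof in \cite{ssrs} applies Barbalat's lemma twice, the second time in a version for the hyperboloid taken from \cite{lwr}. Much of its length goes into bounding $D\tx/dt$, the derivative of the logarithm map. Such a bound can also be obtained from the Hessian and Rauch comparison theorems, as in \cite[proof of Lemma~3.2]{ahnshim}. The classical alternative to Barbalat's lemma, often called Chetaev's trick, perturbs the energy by the cross term $\ip{\tx}{\tv}$ \cite{wb,kod,bm}. This again requires differentiating $\tx$. Accordingly, the exponential estimate of \cite{bm} rests on bounds for the Hessian of the error function and the derivative of the transport map.

We follow the cross-term method, but in the cross term we replace $\tx$ by the vector with the same direction and length $\tanh\|\tx\|$. Normalized and saturated cross terms, including hyperbolic tangents, are well known in robot control \cite{wrk,sk}. Our observation is that on $\Hn$ this choice is a rational function of the ambient coordinates, so its derivative can be computed exactly in three lines. The controller, the energy with its dissipation identity, and the formation protocol are those of \cite{ssrs}. We rederive everything that we use from that paper.

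This approach has the following advantages.
\begin{itemize}
\item It proves the main theorem of \cite{ssrs} in full, with no Barbalat lemma, invariance principle or comparison theorem, and with no estimate on the derivative of the logarithm map or of parallel transport.
\item One explicit strict Lyapunov function, determined by the gains and the speed bound, serves for all initial states.
\item It gives an exponential rate. For fixed gains and speed bound, the order of this rate for large initial errors is optimal on $\mathbb{H}^2$.
\end{itemize}
Section~\ref{sec:prelim} recalls three standard formulas, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the theorem and its whole proof. Formations are treated in Section~\ref{sec:formation}, two examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conc} concludes.

\section{Preliminaries on the Hyperboloid}\label{sec:prelim}
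Let $\ip{x}{y}=-x_0y_0+\sum_{j=1}^n x_jy_j$ on $\mathbb{R}^{n+1}$, and let
\[
\Hn=\{x:\ip{x}{x}=-1,\ x_0>0\}.
\]
On $T_x\Hn=x^\perp$ this form is positive definite and gives the Riemannian metric, with norm $\|\cdot\|$. The unit-speed geodesics from $x$ are $\gamma(s)=(\cosh s)x+(\sinh s)\nu$, where $\nu\in T_x\Hn$ is a unit vector. The covariant derivative $D/dt$ is the tangential part of the ordinary derivative. See \cite{lee} for these facts.

If $y$ is at distance $r$ from $x$, then
\begin{equation}\label{eq:log}
y=(\cosh r)x+(\sinh r)\nu,\qquad \log_x y=r\nu
\end{equation}
for a unit vector $\nu\in T_x\Hn$, which is arbitrary when $r=0$. In particular, $\ip{y}{x}=-\cosh r$ and $\ip{y}{\nu}=\sinh r$.

The field $\gamma'$ is parallel along $\gamma$, and so is every constant vector $b$ orthogonal to $x$ and $\nu$. Hence any $a\in T_y\Hn$ and its parallel transport to $x$ along $\gamma$ have the form
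\begin{equation}\label{eq:transport}
\begin{aligned}
a&=\alpha\big((\sinh r)x+(\cosh r)\nu\big)+b,\\
P_y^x a&=\alpha\nu+b,
\end{aligned}
\end{equation}
where $\alpha\in\mathbb{R}$, $b\perp x,\nu$, and $\|a\|^2=\alpha^2+\|b\|^2$.

Finally, let $w(t)$ be tangent to $\Hn$ along a curve $x(t)$. Differentiating $\ip{x}{w}=0$ identifies the normal part of $\dot w$:
\begin{equation}\label{eq:cov}
\dot w=\frac{Dw}{dt}+\ip{\dot x}{w}\,x .
\end{equation}

\section{The Target-tracking Problem}\label{sec:problem}
The agent has position $x(t)\in\Hn$ and obeys
\begin{equation}\label{eq:agent}
\dot x=v,\qquad \frac{Dv}{dt}=u .
\end{equation}
The target is a curve $\xT:[0,\infty)\to\Hn$ with velocity $\vT$. It is taken to be twice differentiable, so that the controller below is defined. The tracking errors are
\begin{equation}\label{eq:errors}
\tx=\log_x\xT,\qquad \tv=v-P_{\xT}^{x}\vT ,
\end{equation}
and the goal is to make $\|\tx\|$ and $\|\tv\|$ tend to zero.

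\begin{assumption}\label{ass:speed}
There is a constant $M_v$ with $\|\vT(t)\|\le M_v$ for all $t\ge0$.
\end{assumption}

No bound is placed on the position or the acceleration of the target.

\section{Target Tracking in $\Hn$}\label{sec:main}
For gains $k_p,k_d>0$, the controller of \cite{ssrs} is
\begin{equation}\label{eq:controller}
u=\frac{D}{dt}\big(P_{\xT}^{x}\vT\big)+k_p\tx-k_d\tv .
\end{equation}
Define the error energy $V$ and a constant $K$ by
\[
V=\frac{k_p}{2}\|\tx\|^2+\frac12\|\tv\|^2,\qquad
K=\frac{2}{k_d}+\frac{(k_d+M_v)^2}{2k_pk_d}.
\]
The last assertion of the next theorem is \cite[Theorem~1]{ssrs}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:speed} hold and let $k_p,k_d>0$. From every initial state, the solution of \eqref{eq:agent}, \eqref{eq:controller} exists for all $t\ge0$ and satisfies
\begin{equation}\label{eq:rate}
V(t)\le 3V(0)e^{-\lambda t},\qquad \lambda=\frac{2}{3K(1+D_0)},
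\end{equation}
where $D_0=\sqrt{2V(0)/k_p}$. In particular,
\[
\lim_{t\to\infty}\|\tx(t)\|=\lim_{t\to\infty}\|\tv(t)\|=0 .
\]
\end{theorem}

\begin{proof}
At each instant, take $r,\nu,\alpha,b$ from \eqref{eq:log} and \eqref{eq:transport} with $y=\xT$ and $a=\vT$. We will not differentiate $\nu$, $\alpha$ or $b$. Then $\|b\|\le M_v$, and \eqref{eq:agent}--\eqref{eq:controller} give
\begin{equation}\label{eq:loop}
v=\tv+\alpha\nu+b,\qquad \frac{D\tv}{dt}=k_pr\nu-k_d\tv .
\end{equation}
Put $c=-\ip{\xT}{x}=\cosh r$. Our Lyapunov function is
\[
W=KV-\sigma,\qquad
\sigma=\frac{\ip{\xT}{\tv}}{c}=\ip{\nu}{\tv}\tanh r .
\]

\noindent\textbf{Derivative of the energy:}
In $\dot c=-\ip{\vT}{x}-\ip{\xT}{v}$ the two terms containing $\alpha$ cancel, leaving
\begin{equation}\label{eq:cdot}
\dot c=-\ip{\nu}{\tv}\sinh r=-c\sigma .
\end{equation}
As a function of $c\ge1$, the quantity $r^2/2$ is $C^1$ with derivative $r/\sinh r$, read as $1$ at $r=0$. Its time derivative is therefore $-r\ip{\nu}{\tv}$, and \eqref{eq:loop} yields
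\begin{equation}\label{eq:Vdot}
\dot V=-k_pr\ip{\nu}{\tv}+\ip{k_pr\nu-k_d\tv}{\tv}=-k_d\|\tv\|^2 .
\end{equation}
Thus $V\le V(0)$ and $r\le D_0$. The closed loop is an ordinary differential equation for $(x,\tv)$, smooth in the state and continuous in $t$. On bounded time intervals, $V\le V(0)$ confines the state to a compact set, so the solution exists for all $t\ge0$.

\smallskip
\noindent\textbf{Derivative of the cross term:}
We use the quotient rule with \eqref{eq:cdot}, then \eqref{eq:cov} with \eqref{eq:loop}, and then the decompositions of $\vT$ and $v$:
\begin{align}
\dot\sigma
&=\sigma^2+c^{-1}\ip{\xT}{\dot{\tv}}+c^{-1}\ip{\vT}{\tv}\notag\\
&=\sigma^2+k_pr\tanh r-k_d\sigma-\ip{v-c^{-1}\vT}{\tv}\notag\\
&=\sigma^2+k_pr\tanh r-k_d\sigma\notag\\
&\qquad-\|\tv\|^2-(1-c^{-1})\ip{b}{\tv}.\label{eq:key}
\end{align}
Since $0\le1-c^{-1}\le\tanh r\le r$, discarding $\sigma^2$ and applying Young's inequality gives
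\begin{align}
\dot\sigma
&\ge k_pr\tanh r-(k_d+M_v)\|\tv\|\tanh r-\|\tv\|^2\notag\\
&\ge\frac{k_p}{2}\,r\tanh r
-\Big(1+\frac{(k_d+M_v)^2}{2k_p}\Big)\|\tv\|^2 .\label{eq:young}
\end{align}

\noindent\textbf{Decay:}
The last bracket equals $Kk_d-1$. Hence \eqref{eq:Vdot}, \eqref{eq:young} and $\tanh r\ge r/(1+r)$ give
\begin{equation}\label{eq:Wdot}
\dot W\le-\frac{k_p}{2}\,r\tanh r-\|\tv\|^2\le-\frac{V}{1+D_0}.
\end{equation}
By the arithmetic-geometric mean inequality,
\[
K\ge\frac{2}{k_d}+\frac{k_d}{2k_p}\ge\frac{2}{\sqrt{k_p}},\qquad
|\sigma|\le r\|\tv\|\le\frac{V}{\sqrt{k_p}},
\]
so $\frac12KV\le W\le\frac32KV$. Now \eqref{eq:Wdot} gives $\dot W\le-\lambda W$, and \eqref{eq:rate} follows.
\end{proof}

The cross term has a geometric meaning. The vector $(\tanh r)\nu=\xT/c-x$ is the position of the target in the Beltrami--Klein model centered at the agent, and $\sigma$ is its inner product with the velocity error.

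\section{Leader-follower Formation}\label{sec:formation}
We apply the estimate to the virtual targets of \cite{ssrs}. Let the leader follow a twice differentiable curve $x_L$ with velocity $v_L$. For $i=1,\dots,N$, choose a distance $\rho_i\ge0$ and a unit vector field $q_i$ that is parallel along $x_L$. Agent $i$ is assigned the target
\[
x_i^*=(\cosh\rho_i)x_L+(\sinh\rho_i)q_i .
\]
The following adds a rate to \cite[Corollary~1]{ssrs}. The speed computation in its proof is the one given there.

\begin{corollary}
Suppose that $\|v_L(t)\|\le M_L$ for all $t\ge0$, and that agent $i$ obeys \eqref{eq:agent}, \eqref{eq:controller} with target $x_i^*$ and gains $k_p,k_d>0$. Then, from every initial state, its error energy satisfies \eqref{eq:rate} with $M_v=M_L\cosh\rho_i$.
\end{corollary}

\begin{proof}
By \eqref{eq:cov}, $\dot q_i=\ip{v_L}{q_i}x_L$. Therefore
\[
\dot x_i^*=(\cosh\rho_i)v_L+(\sinh\rho_i)\ip{v_L}{q_i}x_L
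\]
is differentiable, and
\begin{align*}
\|\dot x_i^*\|^2&=\|v_L\|^2\cosh^2\rho_i-\ip{v_L}{q_i}^2\sinh^2\rho_i\\
&\le M_L^2\cosh^2\rho_i .
\end{align*}
So Theorem~\ref{thm:main} applies to $x_i^*$.
\end{proof}

\section{Examples}\label{sec:examples}
Both examples are analytic and take place on $\mathbb{H}^2$.

\subsection{A Target on a Geodesic}
The geodesic simulation in \cite{ssrs} has $k_p=8$, $k_d=4$ and $M_v=0.25$. The agent starts at rest with $\cosh r(0)=1.810$, so $r(0)<1.2$. Then $V(0)<5.8$, $D_0<1.21$ and $K<0.783$, and Theorem~\ref{thm:main} guarantees
\[
V(t)\le17.4\,e^{-0.38t}.
\]
We have not tried to optimize the constants.

\subsection{A Distant Target at Rest}
The factor $1+D_0$ in \eqref{eq:rate} reflects the true behavior of the closed loop. Let $\vT=0$, so that $\tv=v$, and consider the angular momentum $J=\det(\xT,x,v)$. By \eqref{eq:log}, \eqref{eq:cov} and \eqref{eq:loop}, the vector $\dot v+k_dv$ lies in the span of $x$ and $\xT$. Hence $\dot J=-k_dJ$. By \eqref{eq:log} we also have $|J|=\|v^\perp\|\sinh r$, where $v^\perp$ is the part of $v$ orthogonal to $\nu$.

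Start at distance $R>0$ with $v(0)\perp\nu$ and $\|v(0)\|=\sqrt{k_p}\,R$. Then $V(0)=k_pR^2$, $D_0=\sqrt2R$ and $\|v(t)\|\le\sqrt2\,\|v(0)\|$, so
\[
\sinh r(t)\ge\frac{e^{-k_dt}\sinh R}{\sqrt2}.
\]
At $t_*=R/(2k_d)$ the right side is at least $\sinh(R/2)/\sqrt2$, which by convexity is at least $\sinh(R/\sqrt8)$. Thus $V(t_*)\ge k_pR^2/16=V(0)/16$. Any estimate $V(t)\le CV(0)e^{-\mu t}$ valid along this solution must therefore have
\[
\mu\le\frac{2\sqrt2\,k_d\ln(16C)}{D_0}.
\]
For fixed gains and fixed $C$, no rate of better order than $1/D_0$ can hold for all initial states as $D_0\to\infty$.

\section{Conclusion}\label{sec:conc}
For targets of bounded speed on $\Hn$, the tracking theorem of \cite{ssrs} follows from the energy identity \eqref{eq:Vdot} and one further identity, \eqref{eq:key}. Together they produce a strict Lyapunov function and an exponential rate that depends on the initial error, both for a single agent and for formations. The calculation relies on the linear structure of the hyperboloid model, and it does not address manifolds of variable curvature.

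\section*{Tool use}
The proofs and the text of this manuscript were produced by an AI model.

\begin{thebibliography}{11}
\bibitem{ahps} H.~Ahn, S.-Y.~Ha, H.~Park, and W.~Shim, ``Emergent behaviors of Cucker--Smale flocks on the hyperboloid,'' \emph{J. Math. Phys.}, vol.~62, no.~8, 2021.
\bibitem{lwr} X.~Li, Y.~Wu, and L.~Ru, ``Rendezvous analysis and control design for multiple mobile agents with preserved network connectivity on hyperboloid,'' \emph{Automatica}, vol.~171, 111965, 2025.
\bibitem{ahnshim} H.~Ahn and W.~Shim, ``Logarithmic velocity alignment on Riemannian manifolds,'' arXiv:2608.23195, 2026.
\bibitem{bm} F.~Bullo and R.~M.~Murray, ``Tracking for fully actuated mechanical systems: a geometric framework,'' \emph{Automatica}, vol.~35, no.~1, pp.~17--34, 1999.
\bibitem{wk} J.~Welde and V.~Kumar, ``Almost global asymptotic trajectory tracking for fully-actuated mechanical systems on homogeneous Riemannian manifolds,'' arXiv:2403.04900, 2024.
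\bibitem{ssrs} A.~Shukla, S.~Shaha, K.~Rajeevsarathy, and A.~Sen, ``Tracking of a moving target on a hyperboloid and its extension to leader-follower formation controller,'' arXiv:2611.09261, 2026.
\bibitem{wb} J.~T.~Wen and D.~S.~Bayard, ``New class of control laws for robotic manipulators. Part 1. Non-adaptive case,'' \emph{Int. J. Control}, vol.~47, no.~5, pp.~1361--1385, 1988.
\bibitem{kod} D.~E.~Koditschek, ``The application of total energy as a Lyapunov function for mechanical control systems,'' \emph{Contemp. Math.}, vol.~97, pp.~131--157, 1989.
\bibitem{wrk} L.~L.~Whitcomb, A.~A.~Rizzi, and D.~E.~Koditschek, ``Comparative experiments with a new adaptive controller for robot arms,'' \emph{IEEE Trans. Robot. Autom.}, vol.~9, no.~1, pp.~59--70, 1993.
\bibitem{sk} V.~Santib\'a\~nez and R.~Kelly, ``Strict Lyapunov functions for control of robot manipulators,'' \emph{Automatica}, vol.~33, no.~4, pp.~675--682, 1997.
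\bibitem{lee} J.~M.~Lee, \emph{Introduction to Riemannian Manifolds}, 2nd~ed. Springer, 2018.
\end{thebibliography}

\end{document}
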